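# Post-Decision State Learning Can Fail to Converge for Delay Constrained Scheduling over a Fading Channel

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove a lower bound on the number of wrong decisions made by the post-decision state scheduler of Salodkar, Bhorkar, Karandikar and Borkar. Arrivals and fading are i.i.d. with finite, full support, and the arrival rate lies inside any linear piece of the power-rate function except the first. We first show that a uniquely optimal policy is an unstable point of the mean learning dynamics once its average backlog exceeds a constant. Suppose also that this policy visits every state, the input laws lie outside a null set, and the step sizes decay polynomially. Then, almost surely, at least $N/(\log N)^{O(1)}$ of the first $N$ decisions are wrong, and the iterates do not converge to an optimal solution. This holds for a fixed Lagrange multiplier, and for the primal-dual algorithm when an active delay constraint lies at a corner of the power-delay curve.**

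***Index Terms*—Energy Efficient Scheduling, Relative Value Iteration, Stochastic Approximation, Lower Bounds**

## I. Introduction

A wireless transmitter can save energy by holding packets until the channel improves. The best such schedule under an average delay constraint solves a constrained Markov decision problem [2]. Computing it requires traffic and fading statistics, which the transmitter may not have.

Salodkar, Bhorkar, Karandikar and Borkar [1] proposed to learn the schedule instead. Their algorithm keeps a table indexed by the state just after transmission and acts greedily on it. Each slot updates one entry. To hold the level of the table in place, each update subtracts a reference entry, which corresponds to an empty queue. Theorem 1 of [1] asserts almost sure convergence to the optimum.

However, a scheduler with a generous delay allowance keeps packets in stock for good channel states, so its queue is almost never empty. The reference entry then acts on every update but is itself corrected only rarely. We show that this lag destabilizes the optimum.

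### A. Related Work

The post-decision approach has been extended to several users [3] and to joint power management [4]. Its analysis in [1] relies on that of relative value iteration (RVI) Q-learning [5], where asynchronous updates are balanced by step sizes based on visit counts.

Several difficulties with average cost learning are known. Wan, Naik and Sutton [6] show experimentally that RVI Q-learning is sensitive to the reference state and diverges when that state is transient. Chen and Nanda [7] show that Q-learning without an offset can miss its target under a common step size.

The closest results concern differential temporal difference learning, whose offset is proportional to the sum of the table. Blaser, Wang and Zhang [8] prove that it converges on-policy with a common step size. Antrobius and Zhang [9] construct an off-policy example, prove that its mean ordinary differential equation (ODE) is unstable, and observe divergence numerically. Both use the rank-one perturbation viewpoint of Bierkens and Ran [10], as we do. They evaluate a fixed policy, whereas a scheduler changes its policy in response to its own errors.

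That noise drives stochastic approximation away from unstable points is classical [11]. Those theorems do not count wrong decisions. They also assume a smoothness that fails here when the multiplier approaches a value at which two actions tie.

### B. Our Contributions

1. We give a sufficient condition for instability of RVI on an arbitrary finite chain, with no dependence on the number of states. Under Assumption 1 below, every uniquely optimal schedule with a large enough backlog satisfies it (Theorem 1).
2. Our main result concerns the actual greedy algorithm, with a fixed multiplier or with an active constraint at a corner of the power-delay curve. Under irreducibility and a generic spectral condition, it makes a nearly linear number of wrong decisions from every initial table (Theorem 2).
3. We verify these hypotheses for almost every law in a nonempty open set (Proposition 1). This gives counterexamples to the convergence claim of [1] in which the optimal policy visits every entry of the table.

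Sections II and III describe the model and the algorithm, and Section IV states the results. Section V proves instability, and Section VI verifies the hypotheses. Section VII concludes. The Appendix proves the lower bound.

## II. System Model

The arrivals $A_n\in\{0,\dots,A\}$ and channel states $X_n\in\mathcal X\subset(0,\infty)$ are independent i.i.d. sequences. The set $\mathcal X$ is finite, with smallest element $x^1$ and largest element $x^+$. The respective laws $\zeta$ and $\kappa$ have full support, and $\bar a=\mathbf EA_1$.

The post-decision state is $S_n=(q_n,X_n)\in\mathcal S=\{0,\dots,B\}\times\mathcal X$. We call the backlog $q_n$ its *level*. The transmitter sees $y=q_n+A_{n+1}$ and $x=X_{n+1}$, sends $u$ packets with $(y-B)^+\le u\le y$, and moves to $S_{n+1}=(y-u,x)$. The lower limit on $u$ prevents overflow, which [1] neglects.

With the normalization used in the simulations of [1], the power and its increments are
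$$P(x,u)=\frac{2^u-1}{x},\qquad p(x,j)=\frac{2^{j-1}}{x}.$$
The aim is to minimize the average power $\bar P$ subject to $\bar Q\le\delta$, where $\bar Q$ is the average level.

Let $r(t)=\mathbf E\,\#\{j\ge1:p(X_1,j)\le t\}$. The values of this step function are the rates at which the minimum power needed to carry a given rate changes slope.

*Assumption 1:* $\bar a>\kappa(x^+)$, and $\bar a$ is not a value of $r$.

We assume this throughout. It gives a number $p^*$ such that
$$u_-(x)=\#\{j\ge1:p(x,j)<p^*\},\qquad u_+(x)=\#\{j\ge1:p(x,j)\le p^*\}$$
satisfy $0<\mathbf Eu_-(X_1)<\bar a<\mathbf Eu_+(X_1)$. Put $\bar u=\max_xu_+(x)$, and fix $\theta>0$ so small that
$$\rho:=\max\big\{\mathbf Ee^{-\theta(A_1-u_-(X_1))},\ \mathbf Ee^{\theta(A_1-u_+(X_1))}\big\}<1.$$

## III. Problem Description

### A. The On-Line Algorithm

Let $c(\lambda,y,x,u)=P(x,u)+\lambda(y-\delta)$ and $s^0=(0,x^1)$. The optimality equation for $s=(q,x)$ is
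$$V(s)+V(s^0)=\mathbf E\min_u\big[c(\lambda,q+A_1,X_1,u)+V(q+A_1-u,X_1)\big].\tag{1}$$
Algorithm 1 of [1] sends a number $U_n$ of packets that minimizes $P(x,u)+V_n(y-u,x)$. Ties may be broken by any causal rule. It then changes one entry of the table, and the multiplier:
$$V_{n+1}(S_n)=V_n(S_n)+f(n)\big[c(\lambda_n,y,x,U_n)+V_n(S_{n+1})-V_n(S_n)-V_n(s^0)\big],\tag{2}$$
$$\lambda_{n+1}=\Lambda[\lambda_n+e(n)(q_n-\delta)].\tag{3}$$
Here $\Lambda$ is the projection onto $[0,L]$. We take
$$f(n)=f_0n^{-\alpha},\qquad e(n)=e_0n^{-\gamma},\qquad \tfrac12<\alpha<\gamma\le1,\quad f_0>0,\quad e_0\ge0.\tag{4}$$
This includes the choice $f(n)=n^{-0.7}$, $e(n)=10/n$ of [1].

### B. Regular Policies

Convexity and monotonicity results of the following kind are standard (see [12] and its references). We prove the form that we need.

*Lemma 1:* For $\lambda>0$, equation (1) has a solution $V^\lambda$ that is independent of $x$ and convex in $q$. For all but finitely many $\lambda$, the minimizer $\mu(y,x)$ is unique at every $(y,x)$. Whenever it is, $F(y,x)=y-\mu(y,x)$ has increments $0$ or $1$ in $y$, satisfies $F(y,x^+)<y$ for $y\ge1$, and obeys
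$$\min\{q^*,y-u_-(x)\}\le F(y,x)\le\max\{q^*,y-u_+(x)\}\tag{5}$$
for some $q^*\in\{0,\dots,B\}$.

*Proof:* Let a function of the level have increments $d(1)\le\dots\le d(B)$. Merge these with $p(x,1),p(x,2),\dots$, and let $M_y(x;d)$ be the $y$th smallest entry. The minimization in (1) selects the $y$ smallest entries. Value iteration therefore acts on increments by
$$d(q)\ \mapsto\ \lambda+\mathbf EM_{q+A_1}(X_1;d).\tag{6}$$
This map is monotone in $d$, preserves monotonicity in $q$, and is bounded by $\lambda+p(x^1,B+A)$. Its iterates from zero increase to a fixed point $d^\lambda$. A suitable additive constant then gives $V^\lambda$.

For $\lambda'>\lambda$ we have $d^{\lambda'}\ge d^\lambda+\lambda'-\lambda$. So each of the finitely many possible ties $d^\lambda(q)=p(x,j)$, $j\le B+A$, occurs at most once.

The number $F(y,x)$ counts the entries of $d^\lambda$ among the $y$ smallest. This gives the claim on increments, and (5) with $q^*=\#\{q:d^\lambda(q)<p^*\}$. Finally, (6) gives $d^\lambda(1)\ge\lambda+\min\{d^\lambda(1),p(x^+,1)\}$. Hence $d^\lambda(1)>p(x^+,1)$, and $F(y,x^+)<y$. ■

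We call such a uniquely minimizing $\mu$ *regular*. Level $0$ is reachable from every state, so the chain of $\mu$ has one recurrent class, which contains $s^0$. Let $K$ be its transition matrix and $\pi$ its stationary law, and put $\Pi=\operatorname{diag}\pi$. Write $\mathbf 1$ for the all-ones vector and $\mathbf 1_s$ for the indicator of $s$.

The matrix $I-K+\mathbf 1\mathbf 1_{s^0}^T$ is invertible. Indeed, if it annihilates $v$, averaging under $\pi$ gives $v(s^0)=0$. Then $Kv=v$, so $v$ is constant and hence zero.

Thus (1), with the minimum replaced by the action of $\mu$, has a unique solution $W^\lambda=W^0+\lambda W'$. Define the *gap* of an action by
$$\Gamma^\lambda(y,x,u)=P(x,u)+W^\lambda(y-u,x)-P(x,\mu(y,x))-W^\lambda(F(y,x),x).$$
It is affine in $\lambda$. Let $I_\mu$ be the interval of $\lambda\ge0$ on which all gaps are nonnegative. Its interior is nonempty, and there every action other than that of $\mu$ has a positive gap.

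Call $\mu$ *irreducible* if $K$ is irreducible on $\mathcal S$. (Irreducibility is assumed for all policies in [1], but it fails for the policy that always empties the queue.) For such a $\mu$ we record two facts.

First, the average of $c$ under any stationary policy exceeds $W^\lambda(s^0)$ by that policy's average gap. Mixing an action with a negative gap into $\mu$ would therefore lower the cost. So for $\delta=\bar Q^\mu$, the policy $\mu$ is the unique optimal stationary policy, and $I_\mu$ is the set of Lagrange multipliers. Such a $\delta$ is a corner of the power-delay curve.

Second, for $\lambda\in I_\mu$, the only solution of (1) is $W^\lambda$. Any solution $V$ has $V(s^0)=W^\lambda(s^0)$, the optimal average cost. Hence $V-W^\lambda\le K(V-W^\lambda)$, and irreducibility forces $V=W^\lambda$.

## IV. Main Results

While the scheduler follows $\mu$, entry $s$ is updated in a fraction $\pi(s)$ of the slots. The mean ODE of the error is therefore $\dot v=Hv$, where $H=H^{(1)}$ and
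$$H^{(\beta)}=\Pi^\beta\big(K-I-\mathbf 1\mathbf 1_{s^0}^T\big).$$
The ODE analyzed in the Appendix of [1] omits the factor $\Pi$.

**Theorem 1:** Let Assumption 1 hold and let $0<\beta\le1$. There is a $\delta_0$, depending only on $\mathcal X,\zeta,\kappa,\beta$, with the following property. For every $B$ and every regular $\mu$ with $\bar Q^\mu\ge\delta_0$, the matrix $H^{(\beta)}$ has eigenvalues with positive real part, and none of these is real. Moreover, $\pi(\cdot,x)$ is nonconstant for each $x$.

From now on $\delta_0$ refers to $\beta=1$. A *deviation* is a slot with $U_n\ne\mu(y,x)$. Let $D[i,j)$ count the deviations with $i\le n<j$.

**Theorem 2:** Let Assumption 1 and (4) hold. Let $\mu$ be regular and irreducible, with $\bar Q^\mu\ge\delta_0$, and suppose that $H$ has no eigenvalue on the imaginary axis. Consider either of two cases:

- *Fixed multiplier:* $e_0=0$, and $\lambda_n$ is a constant in the interior of $I_\mu$.
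- *Primal-dual:* $e_0>0$, $\delta=\bar Q^\mu$, and $I_\mu\subset(0,L)$.

Then, from every initial condition, the following hold almost surely.

(i) $\displaystyle\liminf_{N\to\infty}\ \frac{(\log N)^{9/(1-\alpha)}}{N}\,D[1,N)>0.$

(ii) For each $\lambda$ in the interior of $I_\mu$, the same lower bound holds for the regret $\sum_{n<N}[c(\lambda,q_n+A_{n+1},X_{n+1},U_n)-W^\lambda(s^0)]$.

(iii) $(V_n,\lambda_n)$ does not converge to any optimal pair $(V^{\lambda^*},\lambda^*)$ with $\lambda^*\in I_\mu$.

To guarantee irreducibility we use a further condition, which holds when large bursts are possible but rare.

*Assumption 2:* $p^*+b<p(x^+,A)$, where $b=\mathbf E[p(X_1,A_1)e^{\theta A_1}]/(1-\rho)$.

For example, take any channel law and a Poisson law whose mean satisfies Assumption 1, and condition the arrivals to be at most $A$. As $A$ grows, $p^*+b$ stays bounded while $p(x^+,A)\to\infty$. So both assumptions hold for large $A$, and they continue to hold for all nearby laws.

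**Proposition 1:**

(a) Fix $A$ and $\mathcal X$. For Lebesgue almost every $(\zeta,\kappa)$, the matrix $H$ has no eigenvalue on the imaginary axis, for every $B$ and every irreducible regular $\mu$.

(b) Under Assumptions 1 and 2 there is a $c_1>0$ such that the following holds for all large $B$. For all but finitely many $\lambda\in[e^{-c_1B},B^{-2}]$, the optimal policy $\mu$ is regular and irreducible, $I_\mu$ is a compact subset of $(0,\infty)$, and $\bar Q^\mu=\Theta(\log(1/\lambda))$ uniformly in $B$.

Thus, for almost every law satisfying the two assumptions, Theorem 2 applies at arbitrarily large active delay constraints, for suitable $B$ and every sufficiently large $L$.

## V. Instability of the Optimal Table

In Sections V and VI, the positive constants $c,C$ depend only on $\mathcal X,\zeta,\kappa,\beta$. Let $c_0=\min\zeta\cdot\min\kappa$, and let $\bar\pi$ be the stationary law of the level.

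*Lemma 2:* Let $\mu$ be regular.

(a) The recurrent levels form an interval $\{0,\dots,\hat q\}$ with $\hat q\ge q^*$. For $q<\hat q$, the step $q\to q+1$ has probability at least $c_0$.

(b) For either sign, $\mathbf E[e^{\pm\theta(q_n-q^*)}\mid q_0]\le\rho^ne^{\pm\theta(q_0-q^*)}+C$. Also $|\bar Q^\mu-q^*|\le C$ and $\bar\pi(0)\ge c_0^{\,q^*+C}$.

(c) For $j\le k\le q^*$, we have $\bar\pi([0,j])\le Ce^{-\theta(k-j)}\bar\pi(k)$.

*Proof:* (a) Let $\hat q$ be the highest level reachable from $0$. Some $x$ has $u_-(x)<A$, so (5) gives $\hat q\ge q^*$. If $q<\hat q$, monotonicity gives $F(q+A,x)>q$ for some $x$. Since $F(q,x)\le q$ and the increments are at most one, $F(q+a,x)=q+1$ for some $a$.

(b) By (5), one step takes the value $v$ of either exponential to an expected value of at most $\rho v+1$. Iteration gives the first claim. Both stationary exponential moments are therefore at most $C$. This bounds $|\bar Q^\mu-q^*|$ and gives $\bar\pi([0,q^*+C])\ge1/2$. Moreover, $j$ slots with no arrivals and channel $x^+$ empty a queue of length at most $j$. So
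$$\bar\pi(0)\ge c_0^{\,j}\,\bar\pi([0,j]),\tag{7}$$
which gives the last claim.

(c) Let $\psi(q)=\exp(\theta(k-\bar u-q)^+)$. By (5), its expected increment is zero for $q\ge k$, at most $-(1-\rho)\psi(q)$ for $q\le k-\bar u-A$, and at most $C$ in between. By (a), the levels in between have total mass at most $C\bar\pi(k)$. The stationary mean increment is zero, so $\sum_{q\le k}\bar\pi(q)e^{\theta(k-q)}\le C\bar\pi(k)$. ■

The next lemma applies to any finite stochastic matrix $K$ and any weights $w(s)\in[0,1]$. For the chain started at $S_0=s^0$, define
$$G(z)=\sum_{n\ge0}\mathbf E\prod_{i=0}^n\frac{w(S_i)}{z+w(S_i)},\qquad\operatorname{Re}z>0.$$
The idea, familiar from the work of Yang and Lee [13], is that an abrupt change along the real axis forces complex zeros nearby.

*Lemma 3:* Let $0<\varepsilon\le1$ and $M=\log(1+2/\varepsilon)$, and let $m\ge13\log(30M)$ be an integer. Suppose that

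- $w(s^0)\le2^{-m}\varepsilon$;
- $w(s)\le\varepsilon$ at every state reachable from $s^0$ in fewer than $m$ steps;
- $G(\varepsilon)\ge1$.

Then $\operatorname{diag}(w)(K-I-\mathbf 1\mathbf 1_{s^0}^T)$ has an eigenvalue with positive real part, and it has no positive real eigenvalue.

*Proof:* Let $\Theta=\operatorname{diag}(w/(z+w))$, whose entries have modulus less than one. By the rank-one determinant formula, the characteristic polynomial is
$$\det(zI+\operatorname{diag}w)\,\det(I-\Theta K)\,\big(1+\mathbf 1_{s^0}^T(I-\Theta K)^{-1}\Theta\mathbf 1\big).$$
The last factor is $1+G(z)$, and the other two do not vanish. So the eigenvalues in the right half-plane are the zeros of $1+G$, and none is real.

For real $z>0$ we have $\Theta\mathbf 1\le z^{-1}(I-\Theta K)\mathbf 1$. Hence $|G(z)|\le G(\operatorname{Re}z)\le1/\operatorname{Re}z$ throughout the half-plane. By continuity, choose $z_0\ge\varepsilon$ with $G(z_0)=1$.

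Passing from $z_0$ to $3z_0$ at least halves each of the first $m$ factors of a product. At $3z_0$, the terms with fewer than $m$ factors sum to at most $\frac13 2^{-m}\sum_n4^{-n}$. Thus $G(3z_0)\le2^{1-m}$.

Suppose $1+G$ has no zero in the half-plane. Then
$$\psi(\tau)=\log\big(1+G(z_0(4+\tau))\big)=\sum_j\psi_j\tau^j$$
is analytic for $|\tau|<4$, where we take $\psi(0)\ge0$. On $|\tau|\le1$ we have $|\psi|\le2^{2-m}$, so $|\psi_j|\le2^{2-m}$. On $|\tau|\le7/2$ we have $\operatorname{Re}\psi\le M$, so Carathéodory's inequality gives $|\psi_j|\le2M(2/7)^j$ for $j\ge1$. Use the first bound for $j\le m/2$ and the second for $j>m/2$:
$$\log2=\psi(-3)\le6(3/4)^{m/2}+14M(6/7)^{m/2}\le20M(6/7)^{m/2}\le\tfrac23.$$
This is false. ■

*Proof of Theorem 1:* By Lemma 2(b), we may assume that $q^*$ is large. Put
$$m=\lceil(q^*)^{1/4}\rceil,\qquad h=\lceil(q^*)^{1/3}\rceil,\qquad w=\pi^\beta,\qquad\varepsilon=\bar\pi([0,h])^\beta.$$
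Then $mA\le h$. Lemma 2 gives $w(s^0)\le Ce^{-\beta\theta h}\varepsilon$ and $\log(1/\varepsilon)\le Cq^*$. So the only hypothesis of Lemma 3 left to check is $G(\varepsilon)\ge1$.

Kill the chain at time $i$ with probability $\varepsilon/(\varepsilon+w(S_i))$. Then $G(\varepsilon)$ is the expected number of times survived. Choose $0<\beta'\le\beta$ with $c_0^{-\beta'}\le e^\theta$.

Stationarity gives $\pi(S_{i+1})\ge c_0\bar\pi(q_i)$. By Lemma 2(a),(c), the probability of killing at time $i+1$ is therefore at most
$$Ce^{\beta'\theta(h-q_i)}\quad\text{if }q_i\le q^*,\qquad\quad Ce^{-\beta'\theta(q^*-h)}e^{\theta(q_i-q^*)}\quad\text{if }q_i>q^*.$$
Start the chain at level $h+h_0\le q^*$. By Lemma 2(b) and Jensen's inequality, this probability has expectation at most
$$C\rho^{\beta'i}e^{-\beta'\theta h_0}+Ce^{-\beta'\theta(q^*-h)}.$$
Fix the constant $h_0$ so that the first terms sum to at most $1/4$. For large $q^*$, the chain then survives $\lfloor e^{\beta'\theta q^*/2}\rfloor$ further steps with probability at least $1/2$.

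From $s^0$, climb to level $h+h_0$ one level at a time. By (7), along this path
$$\pi(S_i)\ge c_0^{\,i+1}\bar\pi(0)\ge c_0^{\,i+1+h}\,\bar\pi([0,h]).$$
So the climb is completed and survived with probability at least $e^{-Ch^2}$. Since $h^2=o(q^*)$, we obtain $G(\varepsilon)\ge e^{cq^*-Ch^2}\ge1$, and Lemma 3 applies.

Finally, $\sum_q\pi(q,x)=\kappa(x)$. The stationary exponential moments show that $\pi(q,x)\ge c$ for some $q$ within $C$ of $q^*$, whereas $\pi(0,x)\le Ce^{-\theta q^*}$. So $\pi(\cdot,x)$ is nonconstant. ■

## VI. Verification of the Hypotheses

*Proof of Proposition 1(a):* Fix $B$ and an irreducible decision rule with $F(y,x^+)<y$ for $y\ge1$. Let the laws vary with this rule held fixed. The entries of $H$ are rational functions of $(\zeta,\kappa)$. So is
$$\det(H\otimes I+I\otimes H)=\prod_{i,j}(z_i+z_j),$$
where the $z_i$ are the eigenvalues. It vanishes whenever an eigenvalue is imaginary. There are countably many rules, so it suffices to find, for each rule, one law at which it is nonzero.

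Take $\kappa(x^1)>1/2$ and let $\zeta(0)\to1$. The limiting chain is absorbed at level $0$, so eventually $\pi(s^0)>1/2$. Write $H=-\mathcal L-\pi\mathbf 1_{s^0}^T$, where $\mathcal L=\Pi(I-K)$ has zero column sums and nonpositive off-diagonal entries. Since $\pi(s^0)>1/2$, all column Gershgorin discs of $H$ lie in $\{\operatorname{Re}z<0\}\cup\{0\}$. As $H$ is invertible, every $z_i$ has negative real part. ■

The logarithmic order in part (b) is known for related models [12], [14]. We need it uniformly in $B$.

*Proof of Proposition 1(b):* Let $E(x,u)=P(x,u)-p^*u-\min_{j\ge0}(P(x,j)-p^*j)$. This is nonnegative, and vanishes exactly for $u_-(x)\le u\le u_+(x)$. Every stationary policy sends $\bar a$ packets per slot on average. So $\bar P$ differs from the average $\bar E$ by a constant.

Let $k=\lceil\theta^{-1}\log(1/\lambda)\rceil$, and suppose $1\le k\le B/2$. Consider the policy that sends $u_-(x)$ packets if $y-u_-(x)\le k$, and $u_+(x)$ otherwise, clipped to the feasible range. It satisfies (5) with $k$ in place of $q^*$, so it obeys the same exponential moment bounds. Clipping occurs only from levels below $\bar u$ or above $B-A$, which have stationary probability at most $C\lambda$. Comparison with this policy gives
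$$\bar E^\mu+\lambda\bar Q^\mu\le\lambda(k+C).$$
On the other hand $u_-(x^+)\ge1$, so $\bar E^\mu\ge c\bar\pi(0)\ge c\,c_0^{\,q^*}$. Together with Lemma 2(b), these inequalities give
$$c\log(1/\lambda)\le\bar Q^\mu\le C\log(1/\lambda)\tag{8}$$
for large $B$ and all tie-free $\lambda\in[e^{-\theta B/3},\lambda_0]$, where $\lambda_0$ is a small constant.

For irreducibility, define for integers $j\ge-\bar u$
$$\bar d(j)=p^*+\frac{\lambda(j+\bar u)}{\mathbf Eu_+(X_1)-\bar a}+be^{\theta(j-B)}.$$
With $j=q+a-u_+(x)$, we have
$$M_{q+a}(x;\bar d)\le\bar d(j)+p(x,a)e^{\theta(q+a-B)}.$$
Indeed, if $j\le B$, the first $u_+(x)$ power increments and the first $j^+$ entries of $\bar d$ are all at most $\bar d(j)$. If $j>B$, use all $B$ entries of $\bar d$ and the first $a$ power increments.

Taking expectations shows that (6) maps $\bar d$ to at most $\bar d$. Hence $d^\lambda\le\bar d$. For $\lambda\le B^{-2}$ and large $B$, Assumption 2 now gives $d^\lambda(B)<p(x^+,A)$. Therefore $F(y,x)\ge\min\{B,y-A+1\}$. Every level is then recurrent, and each $F(\cdot,x)$ takes all the values $0,\dots,B$. So $\mu$ is irreducible.

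Finally, choose $c_1$ small. By (8), the values of $\bar Q^\mu$ for $\lambda\in[e^{-c_1B},B^{-2}]$ differ from those near either end of $[e^{-\theta B/3},\lambda_0]$. So $I_\mu$ lies inside that interval. ■

## VII. Conclusions and Discussions

Under the hypotheses of Theorem 2, the scheduler of [1] cannot settle on the optimal policy, even if it is initialized with the exact solution. Its regret is linear up to a power of $\log N$.

Visit counters alone do not remove the instability. If the step size of an entry is $f$ evaluated at its number of visits, the mean dynamics under $\mu$ have matrix $H^{(1-\alpha)}$, which Theorem 1 also covers. In contrast, replacing the reference entry by the average of the table makes the on-policy matrix stable [8]. We do not claim global convergence for that variant.

Two questions remain open. For $\delta$ strictly between corners, the optimum generally requires randomization, and our argument does not decide whether the iterates converge. We also do not know whether the logarithmic factor can be removed, which would give a positive loss in average cost. Our bounds are asymptotic, and we have not evaluated $\delta_0$, so they do not conflict with the finite simulations in [1].

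## Appendix

This appendix proves Theorem 2. Constants are deterministic, but may now depend on the whole instance. We use the maximum norm. Statements about large indices hold almost surely beyond a random index.

Put $Z_n=V_n-W^{\lambda_n}$ and $H_n=\mathbf 1_{S_n}(\mathbf 1_{S_{n+1}}-\mathbf 1_{S_n}-\mathbf 1_{s^0})^T$. Let $g_n=\Gamma^{\lambda_n}(y,x,U_n)$, which vanishes except at deviations. Let $S^\mu_{n+1}$ be the state that the action of $\mu$ would have produced. Then (2) becomes
$$Z_{n+1}=Z_n+f(n)\big[H_nZ_n+(\xi_n+g_n)\mathbf 1_{S_n}\big]-(\lambda_{n+1}-\lambda_n)W',\tag{9}$$
where
$$\xi_n=c(\lambda_n,y,x,\mu(y,x))+W^{\lambda_n}(S^\mu_{n+1})-W^{\lambda_n}(S_n)-W^{\lambda_n}(s^0)$$
is a bounded martingale difference, affine in $\lambda_n$.

The greedy rule gives $g_n\le2|Z_n|$. At a slot without a deviation it also gives
$$Z_n(F(y,x),x)-Z_n(y-u,x)\le\Gamma^{\lambda_n}(y,x,u)\quad\text{for all feasible }u.\tag{10}$$

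We begin with an averaging bound, obtained by the usual Poisson equation method [15].

*Lemma 4:* Let $\phi_n=\phi(S_n,A_{n+1},X_{n+1})$, where $\phi$ has mean zero under $\pi\times\zeta\times\kappa$. For each $N$, let $(a_n)_{N\le n<2N}$ satisfy $|a_n|\le1$, with $a_n$ determined by the history up to $S_n$. Then, for large $N$ and all $N\le i<j\le2N$,
$$\Big|\sum_{n=i}^{j-1}a_n\phi_n\Big|\le C\Big(\sqrt{j-i}\,\log N+D[i,j)\max_{i\le n<j}|a_n|+\sum_{n=i}^{j-2}|a_{n+1}-a_n|\Big).$$
The same bound holds for the entries of $H_n-H$. For bounded martingale differences, the first term suffices.

*Proof:* Solve $\psi(s)-K\psi(s)=\mathbf E\phi(s,A_1,X_1)$, and write
$$\phi_n=[\phi_n+\psi(S^\mu_{n+1})-\psi(S_n)]+[\psi(S_{n+1})-\psi(S^\mu_{n+1})]+[\psi(S_n)-\psi(S_{n+1})].$$
The first bracket is a bounded martingale difference. By Azuma's inequality, its weighted sum exceeds $\sqrt{j-i}\log N$ for some $i,j$ with probability at most $CN^2e^{-c\log^2N}$. This is summable in $N$. The second bracket vanishes except at deviations, and the third is summed by parts. Finally, replacing $S_{n+1}$ by $S^\mu_{n+1}$ changes $H_n$ only at deviations, and gives a matrix with stationary mean $H$. ■

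In the primal-dual case, the equation for $W'$ and the choice $\delta=\bar Q^\mu$ give $W'(s)-KW'(s)=q-\delta$. Apply the same decomposition with $\psi=W'$. Whenever the projection is inactive on $[i,j)\subset[N,2N)$,
$$\lambda_j-\lambda_i=\sum_{n=i}^{j-1}e(n)g_n'+O\big(e(N)\sqrt{j-i}\,\log N\big).\tag{11}$$
Here $g_n'=W'(S_{n+1})-W'(S^\mu_{n+1})$ is the slope in $\lambda$ of the gap of $U_n$. A deviation whose gap vanishes at the upper endpoint of $I_\mu$ has $g_n'\le-c$. One whose gap vanishes at the lower endpoint has $g_n'\ge c$.

Let $t_n=\sum_{l<n}f(l)$ and $n_k=\min\{n:t_n\ge k\}$. *Block* $k$ is $[n_k,n_{k+1})$, and it has $\Theta(1/f(n_k))$ slots. Define
$$D_k=D[n_k,n_{k+1}),\qquad R_k=\max_{n_k\le n\le n_{k+1}}|Z_n|,\qquad\omega_k=\sqrt{f(n_k)}\log n_k+e(n_k)D_k.$$
By (9), $1+|Z_n|$ grows by at most a constant factor $C_0$ within a block. Call block $k$ *calm* if $f(n_k)D_k\le\eta$, where $\eta$ is a small constant fixed in Lemma 6. Along calm blocks, $\omega_k\to0$.

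*Lemma 5:* There is a $C$, independent of small $\eta$, such that every calm block with large $k$ has the following properties.

(a) Every pair $(y,x)$ occurs without a deviation in each subinterval of $t$-length at least $C\eta$.

(b) Throughout the block, all gaps $\Gamma^{\lambda_n}$ are at least $-C(R_k+\omega_k)$, and $|g_n|\le C(R_k+\omega_k)$. In the primal-dual case, also $\operatorname{dist}(\lambda_n,I_\mu)\le C(R_k+\omega_k)$.

(c) $|Z_n-e^{(t_n-k)H}Z_{n_k}|\le C(\eta|Z_{n_k}|+\omega_k)$ for $n_k\le n\le n_{k+1}$.

*Proof:* Each pair $(y,x)$ has positive stationary probability. Applying Lemma 4 to its centered indicator gives (a).

A change in $\lambda_n$ is at most the largest absolute sum of consecutive unprojected increments over the same period. By Lemma 4, $\lambda_n$ therefore varies by at most $C\omega_k$ in the block. Now (a), (10) and $g_n\le2|Z_n|$ give the bounds on gaps. The bound on the distance follows because each endpoint of $I_\mu$ is a zero of a gap with nonzero slope.

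For (c), sum (9) from $n_k$. Apply Lemma 4 to the coefficients $f(l)Z_l$, normalized by $C_0f(n_k)(1+|Z_{n_k}|)$. Their total variation before normalization is at most $Cf(n_k)(1+R_k)$. So, for large $k$,
$$\Big|\sum_lf(l)(H_l-H)Z_l\Big|\le C(1+R_k)\sqrt{f(n_k)}\log n_k+C\eta R_k\le C'(\eta R_k+\omega_k).$$
The terms in $\xi_l$ and $\lambda_l$ contribute $O(\omega_k)$. Those in $g_l$ contribute $O(\eta(R_k+\omega_k))$. Gronwall's inequality bounds the left side of (c) by $C(\eta R_k+\omega_k)$. For small $\eta$ this implies $R_k\le C(|Z_{n_k}|+\omega_k)$, and (c) follows. ■

*Lemma 6:* There are constants $\eta>0$, $T$ and $b_1\ge1$ such that the following hold for large $k$.

(a) If blocks $k-T,\dots,k+T$ are calm, then
$$R_k\le\tfrac12\max_{|j-k|\le T}R_j+C\max_{|j-k|\le T}\omega_j.$$

(b) If blocks $k,\dots,k+T$ are calm and $|Z_{n_k}|\ge b_1$, then $|Z_{n_{k+j}}|\le\frac12|Z_{n_k}|$ for some $1\le j\le T$.

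*Proof:* Lemma 5(c) extends over any fixed number of calm blocks, with a larger constant. Since $H$ has no imaginary eigenvalue, every vector splits into a stable and an unstable component.

(a) Estimate the stable component of $Z_{n_k}$ forward from $n_{k-T}$, and the unstable component backward from $n_{k+T}$. This gives
$$R_k\le(Ce^{-cT}+C_T\eta)\max R_j+C_T\max\omega_j.$$
Choose $T$ large and then $\eta$ small.

(b) Consider the functionals $\varphi(v)=v(q,x)-v(q-1,x)$, $q\ge1$. We claim that every unit vector $v$ satisfies one of two alternatives: $|e^{jH}v|<1/3$ for some integer $j\ge1$, or $\varphi(e^{tH}v)>0$ for some $\varphi$ and some $t\ge0$.

If both fail, the unstable component $v^u$ is nonzero, and each $\varphi(e^{tH}v^u)$ is bounded above for $t\ge0$. By Theorem 1, this function is an exponential polynomial whose exponents are nonreal and have positive real part. Unless it is identically zero, its leading term is $t^je^{at}$, with $a>0$, times a nonzero trigonometric polynomial of mean zero. It would then be unbounded above.

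So every $\varphi$ vanishes on the invariant subspace generated by $v^u$. This yields a complex eigenvector $v_*(q,x)=v_*(x)$, with eigenvalue $z\ne0$, for which
$$zv_*(x)=\pi(q,x)\big[\mathbf Ev_*(X_1)-v_*(x)-v_*(x^1)\big]\quad\text{for all }q,x.$$
Since $\pi(\cdot,x)$ is nonconstant, the bracket vanishes, and so $v_*=0$. This contradiction proves the claim.

By compactness there are $T$ and $c>0$ such that, for each unit $v$, either the first alternative holds with $j\le T$, or some $\varphi(e^{tH}v)$ is at least $c$ on a subinterval of $[0,T]$ of length $c$.

Take $v=Z_{n_k}/|Z_{n_k}|$, with $\eta$ small and $b_1$ large. In the second case, Lemma 5(c) gives $\varphi(Z_n)\ge cb_1/2$ throughout the corresponding interval. By irreducibility, some $y$ has $F(y,x)=q$. By Lemma 5(a), the pair $(y,x)$ occurs in that interval without a deviation. Then (10), with $u=\mu(y,x)+1$, gives $\varphi(Z_n)\le C$, a contradiction. So the first alternative holds, and Lemma 5(c) gives (b). ■

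The next lemma removes any need to assume that the iterates are bounded.

*Lemma 7:* There is a constant $b_2$ such that the number of blocks $k\le\bar k$ with $R_k>b_2$ is at most $C$ times the number of non-calm blocks up to $\bar k+T$, plus a finite random constant.

*Proof:* Put $b'=C_0(b_1+1)$ and track $\Phi=\log^+(|Z_{n_k}|/b')$. Starting from a large $k$, move forward by the first applicable rule.

1. If one of the blocks $k,\dots,k+T$ is not calm, advance by one. Then $\Phi$ rises by at most a constant. Each non-calm block causes at most $T+1$ such moves.
2. If $|Z_{n_k}|<b_1$, advance by one. Afterwards $\Phi=0$.
3. Otherwise, advance by the $j$ of Lemma 6(b). Then $\Phi$ does not rise, and it falls by at least $\log2$ if $|Z_{n_k}|\ge2b'$.

Since $\Phi\ge0$, the number of moves of type 3 that start at or above $2b'$ is at most $C$ times the number of moves of type 1, plus a random constant. During all other moves of types 2 and 3, $|Z_n|\le b_2:=C_0^T(2b'+1)$. ■

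From here on write $\nu=\lceil\log N\rceil$, $f=f(N)$ and $e=e(N)$. Suppose all blocks within distance $2T\nu$ of $k$ lie in $[N,2N)$, are calm, and have $R_j\le b_2$. Iterating Lemma 6(a) $2\nu$ times gives
$$R_k+\omega_k\le C\Big(\nu\sqrt f+e\max_{|j-k|\le2T\nu}D_j\Big).\tag{12}$$

A *run* is a sequence of $\nu^9$ consecutive blocks in $[N,2N)$. It is *quiet* if all its blocks have $R_k\le b_2$ and it contains at most $\eta/f$ deviations in total.

*Lemma 8:* For large $N$ there is no quiet run.

*Proof:* Suppose there is one. All its blocks are calm. Cut it into $\nu^2$ pieces of $\nu^7$ blocks each, and discard the first and last pieces. On the rest, (12) gives $R_k+\omega_k=o(1)$. By Lemma 5(b), the projection is inactive there. Let $\Delta_i$ be $e$ times the number of deviations in piece $i$, and put $\sigma=\nu^2\sqrt f$.

*Step 1: some remaining piece has $\Delta_i\le\sigma$.* This is immediate if $e_0=0$. In the primal-dual case, suppose that all $\Delta_i>\sigma$.

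The multiplier moves by $O(\nu^9e/f)=o(1)$ over the run, and $|g_n|=o(1)$ on the remaining pieces. So all deviations there use actions whose gaps vanish at one and the same endpoint $\hat\lambda$ of $I_\mu$. At each deviation, $|\lambda_n-\hat\lambda|\le C|g_n|$. We take $\hat\lambda$ to be the upper endpoint; for the lower one, reverse the signs.

Let $\ell_i$ be the value of $\lambda_n-\hat\lambda$ at the start of piece $i$. The error term in (11) is $o(\sigma)$, because $e/f$ decays polynomially. Hence $\ell_i-\ell_{i+1}\ge c\Delta_i\ge1/N$, and $\lambda_n$ varies by at most $C\Delta_i$ within piece $i$.

Piece $i+1$ contains a deviation. Lemma 5(b) and (12), applied there, give
$$|\ell_i|\le C(\Delta_i+\Delta_{i+1}+\Delta_{i+2})\le C'(\ell_i-\ell_{i+3}).$$
So the sequence $\ell_{3i}$ falls by at least $\max\{c|\ell_{3i}|,1/N\}$ at each step. It shrinks geometrically while above $1/N$, crosses $[-1/N,1/N]$ in at most three steps, and then grows geometrically in modulus. As $|\ell_i|\le L$, it has only $O(\nu)$ terms. This contradicts the presence of $\nu^2-2$ pieces.

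*Step 2: such a piece cannot exist.* Let $\mathcal J$ be its middle third. It has $M=\Theta(\nu^7/f)$ slots and $D$ deviations, where $fD\le\eta$ and $eD\le\sigma$. By (12), Lemma 5(b) and (9), on $\mathcal J$ we have
$$|Z_n|\le C\sigma,\qquad|g_n|\le C\sigma,\qquad|Z_{n+1}-Z_n|\le Cf.$$

Choose $w\ne0$ with $w^TH=zw^T$ and $\operatorname{Re}z>0$. With $\mathcal L=\Pi(I-K)$,
$$z\|w\|_2^2+w^T\mathcal L\bar w=-(w^T\pi)\,\overline{w(s^0)}.$$
Since $\operatorname{Re}w^T\mathcal L\bar w=\frac12\sum_{s,s'}\pi(s)K(s,s')|w(s)-w(s')|^2\ge0$, it follows that $w(s^0)\ne0$.

Put $\chi_n=w^TZ_n$. Telescoping $|\chi_n|^2$ gives
$$2\operatorname{Re}\sum_{\mathcal J}\bar\chi_n(\chi_{n+1}-\chi_n)+\sum_{\mathcal J}|\chi_{n+1}-\chi_n|^2=O(\sigma^2)=O(f\nu^4).\tag{13}$$

Substitute (9) in the first sum. The matrix $H$ contributes $2\operatorname{Re}z\sum f(n)|\chi_n|^2\ge0$. We bound the term in $g_n$ directly and the others by Lemma 4. To apply that lemma, set its coefficients to zero whenever $|Z_n|>C\sigma$; this changes nothing on $\mathcal J$.

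| Term of (9) | Order of its contribution |
|---|---|
| $(H_n-H)Z_n$ | $f\sigma^2(\nu\sqrt M+D)+Mf^2\sigma$ |
| $\xi_n$ | $f\sigma\nu\sqrt M$ |
| $g_n$ | $f\sigma^2D$ |
| $e(n)(q_n-\delta)$ | $e\sigma(\nu\sqrt M+D)+Mef$ |

Each is $o(f\nu^7)$. Indeed, the second is $O(f\nu^{13/2})$, and the terms containing $D$ are $O(\sigma^2)$. The remaining terms are smaller than $f\nu^7$ by a power of $N$.

For the second sum in (13), consider slots with $S_n=s^0$, $X_{n+1}=x^+$ and $A_{n+1}\in\{0,1\}$. By Lemma 1, $\mu$ leads to $(0,x^+)$ for both arrival values. The two corresponding values of $\xi_n$ thus differ by $P(x^+,1)+\lambda_n\ge1/x^+$.

Since $\lambda_n$ moves by $o(1)$, one of these two arrival values gives $|\xi_n|\ge1/(3x^+)$ throughout $\mathcal J$. By Lemma 4, that combination occurs at least $cM$ times. Each time, (9) and $w(s^0)\ne0$ give $|\chi_{n+1}-\chi_n|\ge cf$. The second sum is therefore at least $cMf^2=\Omega(f\nu^7)$, which contradicts (13). ■

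*Proof of Theorem 2:* (i) Let $D=D[1,3N)$. A non-calm block $k$ contains at least $ck^{\alpha/(1-\alpha)}$ deviations. So at most $CD^{1-\alpha}$ of the blocks in $[1,3N)$ are not calm.

The interval $[N,2N)$ contains at least $cN^{1-\alpha}/\nu^9$ disjoint runs. By Lemma 7, at most $CD^{1-\alpha}+O(1)$ of them contain a block with $R_k>b_2$. At most $fD/\eta\le CD^{1-\alpha}$ of them contain more than $\eta/f$ deviations. By Lemma 8, every run is of one of these two kinds. Hence $D^{1-\alpha}\ge cN^{1-\alpha}/\nu^9$ for large $N$, which proves (i).

(ii) The regret in slot $n$ is the sum of $W^\lambda(S_n)-W^\lambda(S_{n+1})$, a bounded martingale difference, and the gap of $U_n$ at $\lambda$. At each deviation that gap is at least $c$. The total regret is thus at least $cD[1,N)-O(\sqrt N\log N)$.

(iii) Consider a path on which $\lambda_n\to\lambda^*\in I_\mu$ and $Z_n\to0$. Eventually $R_k\le b_2$ and the projection is inactive. Since $g_n\le2|Z_n|$, every late deviation has zero gap at $\lambda^*$. By (i) there are infinitely many deviations. So $\lambda^*$ is an endpoint of $I_\mu$, and we are in the primal-dual case. Again we treat the upper endpoint.

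Sum (11) over $[n,2n),[2n,4n),\dots$. For large $n$ this gives
$$\sum_{\text{deviations }l\ge n}e(l)\le C(\lambda_n-\lambda^*)+C'n^{1/2-\gamma}\log n.\tag{14}$$
Since $\gamma\le1$, it follows that $\sum_i2^{-i}D[2^i,2^{i+1})<\infty$. Hence $D[N,2N)=o(N/\log N)$ along a sequence of values $N=2^i$.

For these $N$, only a fraction $o(1/\nu)$ of the blocks in $[N,2N)$ are not calm. So this interval contains $4T\nu+1$ consecutive calm blocks. In the central one, (12) and Lemma 5(b) give
$$\lambda_n-\lambda^*\le C(\nu\sqrt f+e/f)\le N^{-\epsilon}$$
for some fixed $\epsilon\in(0,1/2)$. Then (14) gives $D[2N,4N)=O(N^{1-\epsilon})$.

The interval $[2N,4N)$ contains $\Omega(N^{1-\alpha}/\nu^9)$ disjoint runs. Only $O(N^{1-\alpha-\epsilon})$ of them can have too many deviations to be quiet. Some run is therefore quiet, contrary to Lemma 8. ■

## References

[1] N. Salodkar, A. Bhorkar, A. Karandikar, and V. S. Borkar, "An On-Line Learning Algorithm for Energy Efficient Delay Constrained Scheduling over a Fading Channel," *IEEE Journal on Selected Areas in Communications*, vol. 26, no. 4, 2008.

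[2] R. A. Berry and R. G. Gallager, "Communication over Fading Channels with Delay Constraints," *IEEE Transactions on Information Theory*, vol. 48, no. 5, pp. 1135–1149, 2002.

[3] N. Salodkar, A. Karandikar, and V. S. Borkar, "A Stable Online Algorithm for Energy-Efficient Multiuser Scheduling," *IEEE Transactions on Mobile Computing*, vol. 9, no. 10, pp. 1391–1406, 2010.

[4] N. Mastronarde and M. van der Schaar, "Fast Reinforcement Learning for Energy-Efficient Wireless Communications," arXiv:1009.5773, 2010.

[5] J. Abounadi, D. Bertsekas, and V. S. Borkar, "Learning Algorithms for Markov Decision Processes with Average Cost," *SIAM Journal on Control and Optimization*, vol. 40, pp. 681–698, 2001.

[6] Y. Wan, A. Naik, and R. S. Sutton, "Learning and Planning in Average-Reward Markov Decision Processes," arXiv:2006.16318, 2020.

[7] Z. Chen and P. Nanda, "From Set Convergence to Pointwise Convergence: Finite-Time Guarantees for Average-Reward Q-Learning with Adaptive Stepsizes," arXiv:2504.18743, 2025.

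[8] E. Blaser, J. Wang, and S. Zhang, "Almost Sure Convergence of Differential Temporal Difference Learning for Average Reward Markov Decision Processes," arXiv:2602.16629, 2026.

[9] D. Antrobius and S. Zhang, "On the Divergence of Differential Temporal Difference Learning without Local Clocks," arXiv:2605.06874, 2026.

[10] J. Bierkens and A. Ran, "A Singular M-Matrix Perturbed by a Nonnegative Rank One Matrix Has Positive Principal Minors; Is It D-Stable?" *Linear Algebra and Its Applications*, vol. 457, pp. 191–208, 2014.

[11] R. Pemantle, "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Annals of Probability*, vol. 18, no. 2, pp. 698–712, 1990.

[12] Vineeth B. S. and U. Mukherji, "On the Tradeoff of Average Delay and Average Power for Fading Point-to-Point Links with Monotone Policies," arXiv:1309.5686, 2013.

[13] C. N. Yang and T. D. Lee, "Statistical Theory of Equations of State and Phase Transitions. I. Theory of Condensation," *Physical Review*, vol. 87, pp. 404–409, 1952.

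[14] M. J. Neely, "Optimal Energy and Delay Tradeoffs for Multi-user Wireless Downlinks," in *Proceedings of IEEE INFOCOM*, 2006.

[15] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer-Verlag, 1990.
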